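# HYPERSPECTRAL SUPER-RESOLUTION AT THE CRAMÉR–RAO BOUND FOR THE COUPLED TUCKER MODEL WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recovery theorems for coupled Tucker fusion of hyperspectral and multispectral images concern noiseless data. We extend them to white Gaussian noise, for known separable degradations and known exact multilinear ranks. We first show that the weakest known conditions for noiseless recovery are necessary. We then give an algorithm based on three truncated SVDs and one linear least-squares fit. For every recoverable image, below an explicit noise level and with high probability, its error is a Gaussian tensor with the Cramér–Rao covariance plus a small remainder. When the number of multispectral bands and the conditioning are bounded, this noise level has the optimal order, whatever the sizes and ranks. Finally, we show that the algorithm of Prévost, Chainais and Boyer, which was expected to be asymptotically efficient, is in general not.

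## 1. INTRODUCTION

A hyperspectral image (HSI) has many bands and few pixels, whereas a multispectral image (MSI) has many pixels and few bands. Hyperspectral super-resolution (HSR) merges the two into a super-resolution image (SRI) [3].

Tensor models brought exact recovery guarantees to this problem, first for the canonical polyadic decomposition [4] and then for the Tucker decomposition, with the SCOTT algorithm [2]. Later work treated inter-image variability [5], non-separable blur [6] and endmember variability [7]. Prévost, Chainais and Boyer [1] modified SCOTT so that each factor is computed from both images, and proved exact recovery under rank conditions.

The theorems of [1, 2] assume that there is no noise. Robustness is only argued informally in [1, Remark 3.3], and the conclusion of [1] leaves open whether its algorithm is asymptotically efficient, expecting that it is. Results on neighbouring problems do not settle these questions:

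- Cramér–Rao bounds for coupled polyadic models are derived in [8].
- Zhang [9] treats Tucker completion from a cross of entries, a close relative of HSR. His error bounds hold up to constants and involve the norms of whole noise blocks.
- Luo and Zhang [10] obtain optimal rates under a restricted isometry property. This property fails in HSR, where the observation map annihilates some rank-one tensors.
- Ma and Xia [11] reach the Cramér–Rao bound for linear forms, under random sampling and incoherence.

In this paper we keep the model of [1], with white Gaussian noise of variance $\sigma^2$. Let $d$ be the number of free parameters of the SRI $\mathcal Y$. We obtain four results.

1. We characterize noiseless recoverability (Theorem 3.1). Sufficiency is from [2], and we complete the converse.
2. Our main result (Theorem 3.6) applies to every recoverable SRI, below an explicit noise level. It bounds the distance between the error of a polynomial-time algorithm and a Gaussian tensor with the Cramér–Rao covariance. For $\sigma=0$ it gives exact recovery whenever this is possible.
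3. We prove a lower bound for all estimators, biased or not. When the number of MSI bands and the conditioning are bounded, the two bounds match, with constant one, as $\|\mathcal Y\|_F^2/(\sigma^2d)\to\infty$. If this ratio stays bounded, no estimator is uniformly consistent in mean square near $\mathcal Y$ (Corollary 4.2).
4. We answer the efficiency question of [1] in the negative (Proposition 4.3).

Section 2 presents the model and the algorithm. Section 3 contains the recovery results, and Section 4 is devoted to efficiency.

**Notation.** As in [1], $\boxtimes$ is the Kronecker product, $\bullet_p$ is the mode-$p$ product, and $[\![\mathcal G;A,B,C]\!]=\mathcal G\bullet_1A\bullet_2B\bullet_3C$. The rows of the unfolding $Y^{(p)}$ are the mode-$p$ fibers, so $\mathcal Y\bullet_pM$ has unfolding $Y^{(p)}M^{\mathsf T}$. The matrix $\mathrm{tSVD}_R(M)$ contains $R$ leading orthonormal eigenvectors of $M^{\mathsf T}M$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\Pi^\perp=\mathrm{Id}-\Pi$ for an orthogonal projector $\Pi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

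## 2. HYPERSPECTRAL SUPER-RESOLUTION

### 2.1. Observation model and Cramér–Rao bound

The SRI $\mathcal Y=[\![\mathcal G;U_1,U_2,U_3]\!]\neq0$ has size $(n_1,n_2,n_3)=(I,J,K)$, multilinear ranks exactly $R=(R_1,R_2,R_3)$, and orthonormal factors. We observe

$$\mathcal Y_H=\mathcal Y\bullet_1P_1\bullet_2P_2+\mathcal E_H,\qquad \mathcal Y_M=\mathcal Y\bullet_3P_3+\mathcal E_M. \tag{1}$$

The known matrices $P_1,P_2,P_3$ have full row rank, with $I_H<I$, $J_H<J$ and $K_M<K$ rows. The noise entries are independent $\mathcal N(0,\sigma^2)$, and $\|P_p\|\le1$. Two noise levels with a known ratio reduce to this setting by rescaling the images. We abbreviate (1) as $y=\mathsf A\mathcal Y+e$, so that $\|\mathsf A\|\le\sqrt2$.

Let $\Pi_p=U_pU_p^{\mathsf T}$, and let $\Gamma_p$ be the orthogonal projector onto the column space of $Y^{(p)}$. The tangent space at $\mathcal Y$ to the tensors of ranks $R$ is an orthogonal sum $\mathbb T=\mathbb T(\mathcal Y)=\mathbb T_0\oplus\dots\oplus\mathbb T_3$ [12, 10]. The projections $\mathcal X_0,\dots,\mathcal X_3$ of a tensor $\mathcal X$ onto the summands are given by

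$$\mathcal X_0=[\![\mathcal X;\Pi_1,\Pi_2,\Pi_3]\!],\qquad X_p^{(p)}=\Gamma_pX^{(p)}\Pi_p^\perp\quad(p=1,2,3). \tag{2}$$

We denote by $\mathsf P$ the projector onto $\mathbb T$. This space contains every $\mathcal Y\bullet_pM$ with $M$ square, and its elements have ranks at most $2R$. Its dimension is $d=R_1R_2R_3+\sum_pR_p(n_p-R_p)$. Each rank is at most the product of the other two, so $R_p^2\le d$ and

$$R_1R_2R_3+\textstyle\sum_pn_pR_p\le4d. \tag{3}$$

Put $\mathsf F=\mathsf{AP}$. Let $f_1,\dots,f_d\ge0$ be the singular values of $\mathsf A$ on $\mathbb T$, and let $\mu=\min_jf_j$. The Fisher information on $\mathbb T$ is $\sigma^{-2}\mathsf F^*\mathsf F$. If $\mu>0$, the Gaussian tensor $\mathsf F^\dagger e$ has the inverse information as its covariance. The Cramér–Rao bound for the SRI is therefore

$$\mathrm{CRB}=\mathbb E\|\mathsf F^\dagger e\|_F^2=\sigma^2\textstyle\sum_jf_j^{-2}\ \ge\ \sigma^2d/2. \tag{4}$$

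Finally, let $\lambda_p$ be the $R_p$-th singular value of $Y^{(p)}$, and set

$$\Lambda=\min_p\sqrt{R_p}\,\lambda_p .$$

Then $\|\mathcal Y\|_F/\kappa\le\Lambda\le\|\mathcal Y\|_F$, where $\kappa=\max_p\|Y^{(p)}\|/\lambda_p$.

### 2.2. Existing Tucker-based methods and their limitations

SCOTT takes as factors the truncated SVDs of $Y_M^{(1)}$, $Y_M^{(2)}$ and $Y_H^{(3)}$. It then fits the core to both images by least squares, with a fixed positive weight. The noiseless parts of these three unfoldings are $B_pY^{(p)}$, where

$$B_1=P_3\boxtimes \mathrm{Id}_J,\qquad B_2=P_3\boxtimes \mathrm{Id}_I,\qquad B_3=P_2\boxtimes P_1 .$$

Call $\mathcal Y$ *recoverable* if no other tensor of ranks at most $R$ has the same image under $\mathsf A$. By [2, Theorem V.1 and Corollary V.2], $\mathcal Y$ is recoverable, and SCOTT returns it from noiseless data, under the following two conditions.

- **(A)** $\operatorname{rank}B_pY^{(p)}=R_p$ for $p=1,2,3$.
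- **(B)** $P_3U_3$ has full column rank, or both $P_1U_1$ and $P_2U_2$ do.

It is also shown there that (B) is necessary. Theorem 3.1 of [1] assumes (A) and full column rank of all three matrices $P_pU_p$.

Algorithm 1 of [1] multiplies each factor of SCOTT on the right by a square matrix computed with the help of the other image. When these matrices are invertible, the column spaces do not change, and the fit of the core returns the same SRI as SCOTT. To benefit from both images, an algorithm has to move the subspaces themselves.

### 2.3. Proposed approach

We first use the MSI to compress the HSI. This removes noise before the spectral subspace is estimated. We then form a pilot estimate and fit both images on its tangent space.

> **Algorithm T.** Input: $\mathcal Y_H,\mathcal Y_M,P_1,P_2,P_3,R$.
>
> 1. For $p=1,2$, set $\widehat U_p=\mathrm{tSVD}_{R_p}(Y_M^{(p)})$, and let $Q_p$ be an orthonormal basis of $\operatorname{span}(P_p\widehat U_p)$.
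> 2. Set $\mathcal Z=\mathcal Y_H\bullet_1Q_1^{\mathsf T}\bullet_2Q_2^{\mathsf T}$ and $\widehat U_3=\mathrm{tSVD}_{R_3}(Z^{(3)})$.
> 3. Put $\widehat\Pi_p=\widehat U_p\widehat U_p^{\mathsf T}$, $L_p=\widehat U_p(P_p\widehat U_p)^\dagger$ and $\hat a_p=\min_{\|x\|=1}\|P_p\widehat U_px\|$. Set
> $$\mathcal Y_0=\begin{cases}[\![\mathcal Y_M;\widehat\Pi_1,\widehat\Pi_2,L_3]\!]&\text{if }\hat a_3\ge\hat a_1\hat a_2,\\ [\![\mathcal Y_H;L_1,L_2,\widehat\Pi_3]\!]&\text{otherwise.}\end{cases}$$
> 4. Return the minimum-norm minimizer $\widehat{\mathcal Y}$ of $\|y-\mathsf A\mathcal X\|$ over $\mathcal X\in\mathbb T(\mathcal Y_0)$.

Step 4 is a linear problem with at most $d$ unknowns, so the total cost is polynomial. The value of $\sigma$ is not needed. The output has ranks at most $2R$.

Each ingredient has a precedent. Compression before an SVD is the principle of higher-order orthogonal iteration [13], and the benefit of side information in tensor estimation was observed in [14]. Step 3 is of the type used in [2, 9]. Step 4 is a Riemannian Gauss–Newton step [10], used here as a classical one-step estimator [15, Section 5.7]. Our contribution is to prove that this combination is efficient for (1), uniformly in the sizes and ranks.

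## 3. RECOVERABILITY OF THE COUPLED MODEL

### 3.1. Deterministic recovery

Let $\beta_p$ be the minimum of $\|B_p\xi\|$ over unit vectors $\xi$ in the column space of $Y^{(p)}$. Put

$$\beta=\min_p\beta_p,\qquad a_p=\min_{\|x\|=1}\|P_pU_px\|,\qquad\gamma=(a_1^2a_2^2+a_3^2)^{1/2}.$$

Condition (A) means $\beta>0$, and (B) means $\gamma>0$.

**Theorem 3.1.** *The following are equivalent: (i) $\mathcal Y$ is recoverable; (ii) (A) and (B) hold; (iii) $\mu>0$. If they fail, a whole line of tensors of ranks at most $R$ has the same noiseless observations. Moreover,*

$$\beta\gamma/6\le\mu\le\min(\beta,\gamma)\le1. \tag{5}$$

*Proof.* Choose a unit vector $x\in\ker P_p$ and a vector $\xi=Y^{(p)}v$ attaining $\beta_p$. The tensor $\mathcal X=\mathcal Y\bullet_p(xv^{\mathsf T})\in\mathbb T$ has unfolding $\xi x^{\mathsf T}$, hence unit norm. The observation involving $P_p$ annihilates it, so $\|\mathsf A\mathcal X\|=\beta_p$. Furthermore, $\mathcal Y+s\mathcal X=\mathcal Y\bullet_p(\mathrm{Id}+sxv^{\mathsf T})$ has ranks at most $R$ for every $s$.

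On $\mathbb T_0$, the quadratic form $\|\mathsf A\mathcal X\|^2$ has matrix $\mathrm{Id}\boxtimes H_2\boxtimes H_1+H_3\boxtimes\mathrm{Id}\boxtimes\mathrm{Id}$, where $H_p=U_p^{\mathsf T}P_p^{\mathsf T}P_pU_p$. Its smallest eigenvalue is $\gamma^2$. All tensors in $\mathcal Y+\mathbb T_0$ have ranks at most $R$. This proves the upper bound in (5), and it gives a line of solutions whenever $\beta\gamma=0$.

Now let $\mathcal X\in\mathbb T$. Applying $\Pi_1^\perp$ in mode 1 to $\mathcal X\bullet_3P_3$ leaves only $\mathcal X_1\bullet_3P_3$. Hence $\beta\|\mathcal X_1\|_F\le\|\mathsf A\mathcal X\|$. The same bound holds for $\mathcal X_2$ and, using the HSI, for $\mathcal X_3$. Consequently

$$\gamma\|\mathcal X_0\|_F\le\|\mathsf A\mathcal X\|+\sqrt2\,\|\mathcal X-\mathcal X_0\|_F\le(1+\sqrt6/\beta)\|\mathsf A\mathcal X\|.$$

Since $\beta\le1$ and $\gamma\le\sqrt2$, we get $\beta\gamma\|\mathcal X\|_F\le(1+2\sqrt6)\|\mathsf A\mathcal X\|$. This completes (5), and so (i)⇒(ii)⇔(iii). The implication (ii)⇒(i) is the result of [2] quoted above. □

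### 3.2. Generic recovery

**Corollary 3.2.** *Let $R_p\le n_p$, with each rank at most the product of the other two. Draw a core and three unnormalized factors from a joint density. The SRI is recoverable with probability one if*

$$R_1\le K_MR_2,\qquad R_2\le K_MR_1,\qquad R_3\le\min(R_1,I_H)\min(R_2,J_H), \tag{6}$$

*and either $R_3\le K_M$ or $(R_1,R_2)\le(I_H,J_H)$. In every other case it is recoverable with probability zero.*

*Proof.* The first assertion is [2, Theorem V.4]. For the second, the SRI has ranks exactly $R$ almost surely. The right-hand sides in (6) bound the ranks of $B_pY^{(p)}$, so (A) forces (6). Condition (B) forces the last alternative. Theorem 3.1 concludes. □

### 3.3. Auxiliary results

The first two lemmas are standard. A random variable $g$ is *$v$-subgaussian* if $\mathbb Ee^{sg}\le e^{s^2v^2/2}$ for all real $s$.

**Lemma 3.3.** *(a) Let $g$ be a random multilinear form on at most four normed spaces, whose dimensions sum to $m$. Suppose that each of its values on the product of the unit balls is $v$-subgaussian. For $t\ge1$, its supremum on this product is at most $Cv\sqrt{tm}$ with probability at least $1-e^{-t}$.*

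*(b) If $O$ is a Haar orthogonal $k\times k$ matrix and $M$ is fixed, then $\langle O,M\rangle$ is $\sqrt{3/k}\,\|M\|_F$-subgaussian.*

*Proof.* (a) Take a $1/8$-net of each ball. The product of the nets can be chosen with at most $17^m$ points. By multilinearity, the supremum is at most twice the maximum over these points. A union bound concludes.

(b) We use Gaussian comparison, as in [16]. A standard Gaussian matrix has a polar decomposition $G=OS$, with $S$ independent of $O$ and $\mathbb ES=\alpha\,\mathrm{Id}$. Jensen's inequality gives $\mathbb Ee^{s\langle O,M\rangle}\le\mathbb Ee^{s\langle G,M\rangle/\alpha}$. By Hölder's inequality,

$$k^2=\mathbb E\operatorname{tr}S^2\le(\alpha k)^{2/3}(\mathbb E\operatorname{tr}S^4)^{1/3}.$$

Since $\mathbb E\operatorname{tr}S^4=k^2(2k+1)\le3k^3$, we obtain $\alpha^2\ge k/3$. □

**Lemma 3.4.** *Let $M=BS+E$, where $S$ has rank $r$ and $\|B\xi\|\ge b\|\xi\|$ on the column space of $S$, with $b>0$. If $\widehat\Pi$ projects onto the span of $\mathrm{tSVD}_r(M)$, then $\|S\widehat\Pi^\perp\|\le2\|E\|/b$.*

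*Proof.* We have $b\|S\widehat\Pi^\perp\|\le\|M\widehat\Pi^\perp\|+\|E\|$. The first term on the right is the $(r+1)$-th singular value of $M$, which is at most $\|E\|$. □

The next lemma separates multiplicative from additive perturbations. This keeps the largest singular values of $\mathcal Y$ out of our bounds.

**Lemma 3.5.** *Let $\mathcal Y'=[\![\mathcal Y;D_1,D_2,D_3]\!]+\mathcal N$ and $\delta\le c$. Assume, for each $p$, that the mode-$p$ fibers of $\mathcal N$ lie in $\operatorname{span}(D_pU_p)$ and that*

$$\|(D_p-\mathrm{Id})U_p\|\le\delta,\qquad\|N^{(p)}\|\le\delta\lambda_p .$$

*Then $\mathcal Y'$ has ranks $R$, factor spaces $\operatorname{span}(D_pU_p)$, and singular values $\lambda_p'\ge(1-4\delta)\lambda_p$. Its tangent projector satisfies $\|\mathsf P'-\mathsf P\|\le C\delta$.*

*Proof.* Replacing $D_p$ by $\mathrm{Id}+(D_p-\mathrm{Id})\Pi_p$, we may assume $\|D_p-\mathrm{Id}\|\le\delta$. The rows of

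$$Y'^{(1)}=(D_3\boxtimes D_2)Y^{(1)}D_1^{\mathsf T}+N^{(1)}$$

lie in $\operatorname{span}(D_1U_1)$, and its $R_1$-th singular value is at least $((1-\delta)^3-\delta)\lambda_1$. This gives the rank, the factor space, the bound on $\lambda_1'$, and $\|\Pi_1'-\Pi_1\|\le\delta$.

Let $V$ be an orthonormal basis of the column space of $Y^{(1)}$, and put $W=D_1^{-\mathsf T}(Y^{(1)})^\dagger V$. Then $\|W\|\le2/\lambda_1$ and

$$Y'^{(1)}W=(D_3\boxtimes D_2)V+N^{(1)}W .$$

This matrix is within $C\delta$ of $V$, so $\|\Gamma_1'-\Gamma_1\|\le C\delta$. The other modes are identical, and (2) gives the bound on $\mathsf P'-\mathsf P$. □

### 3.4. Recovery under noise

**Theorem 3.6.** *Let $\mathcal Y$ be recoverable and observed through (1), and put*

$$\eta=\frac{\sigma\sqrt d}{\mu^4\Lambda}.$$

*Let $t\ge1$ satisfy $K_M^2t^2\eta\le c$. With probability at least $1-Ce^{-t}$, the output of Algorithm T satisfies*

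$$\big\|\widehat{\mathcal Y}-\mathcal Y-\mathsf F^\dagger e\big\|_F\le CK_M^2t^2\eta\,\sqrt{\mathrm{CRB}}. \tag{7}$$

*If $b\ge\|\mathcal Y\|_F$ and $\widehat{\mathcal Y}_b$ is the projection of $\widehat{\mathcal Y}$ onto the Frobenius ball of radius $b$, then*

$$\mathbb E\|\widehat{\mathcal Y}_b-\mathcal Y\|_F^2\le(1+CK_M^2t^2\eta)\,\mathrm{CRB}+Cb^2e^{-t}. \tag{8}$$

*For $\sigma=0$, we have $\widehat{\mathcal Y}=\mathcal Y$.*

*Proof.* Set $z=C_0K_Mt\sigma\sqrt d$, with $C_0$ a large absolute constant, and $\zeta=z/\Lambda$. Then $z/\sqrt{R_p}\le\zeta\lambda_p$. By choosing $c$ after $C_0$, we can make $\zeta/\mu^4$ as small as we need. We will discard a bounded number of events, each of probability at most $Ce^{-t}$.

*Step 1: noise bounds.* Condition (A) implies $R_1\le K_MR_2$ and $R_2\le K_MR_1$. With (3), this gives $I+JK_M\le8K_M^2d/R_1$, and likewise in mode 2.

Let $\Xi$ be the third unfolding of $\mathcal E_H\bullet_1Q_1^{\mathsf T}\bullet_2Q_2^{\mathsf T}$. Given the MSI, its entries are independent $\mathcal N(0,\sigma^2)$. Its two dimensions sum to at most $R_1R_2+K\le4d/R_3$. Lemma 3.3(a), applied to bilinear forms, yields

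$$\|E_M^{(p)}\|\le\frac z{\sqrt{R_p}}\quad(p=1,2),\qquad\|\Xi\|\le C\sigma\sqrt{\frac{td}{R_3}}\le\frac z{\sqrt{R_3}}. \tag{9}$$

A Tucker product is four-linear in its core and factors. Equip the core with the Frobenius norm and the factors with the operator norm. Lemma 3.3(a) and (3) then give

$$\langle e,\mathsf A\mathcal X\rangle\le z\|\mathcal X\|_F,\qquad\langle\mathcal E_M,\mathcal X'\rangle\le C\sigma\sqrt{td}\,\|\mathcal X'\|_F, \tag{10}$$

simultaneously for all $\mathcal X,\mathcal X'$ of ranks at most $4R$.

*Step 2: subspaces.* We claim that $\|Y^{(p)}\widehat\Pi_p^\perp\|\le4z/(\mu\sqrt{R_p})$ for each $p$. This implies

$$\|\widehat\Pi_p-\Pi_p\|\le\theta:=4\zeta/\mu,\qquad\|\mathcal Y\bullet_p\widehat\Pi_p^\perp\|_F\le4z/\mu. \tag{11}$$

For $p=1,2$, the claim follows from Lemma 3.4, (9) and $\beta\ge\mu$.

For $p=3$, write $Z^{(3)}=\widehat BY^{(3)}+\Xi$, with $\widehat B=(Q_2^{\mathsf T}P_2)\boxtimes(Q_1^{\mathsf T}P_1)$. For $q=1,2$, the matrix $(\mathrm{Id}-Q_qQ_q^{\mathsf T})P_q$ annihilates $\widehat U_q$, so its norm on $\operatorname{span}U_q$ is at most $\theta$. The column space of $Y^{(3)}$ lies in $\operatorname{span}(U_2\boxtimes U_1)$. Hence every $\xi$ in it satisfies

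$$\|\widehat B\xi\|\ge\|B_3\xi\|-2\theta\|\xi\|\ge\mu\|\xi\|/2. \tag{12}$$

Lemma 3.4 now proves the claim.

*Step 3: the pilot.* We show that Lemma 3.5 applies to $\mathcal Y_0$ with $\delta=C\zeta/\mu^2$. By (11), $\hat a_p\ge a_p-2\theta$, and so

$$\max(\hat a_3,\hat a_1\hat a_2)\ge\gamma/\sqrt2-4\theta\ge\mu/2.$$

Whenever $\hat a_p\ge\mu/2$, the matrix $L_pP_p$ fixes $\widehat U_p$, and therefore

$$\|(L_pP_p-\mathrm{Id})U_p\|\le(1+2/\mu)\theta\le C\zeta/\mu^2. \tag{13}$$

In both cases below, the columns of $D_p$ and the mode-$p$ fibers of $\mathcal N$ lie in $\operatorname{span}\widehat U_p$. As $D_pU_p$ is close to $U_p$, it spans that space. The fiber condition of Lemma 3.5 will thus hold.

*Case $\hat a_3\ge\hat a_1\hat a_2$.* Take $(D_1,D_2,D_3)=(\widehat\Pi_1,\widehat\Pi_2,L_3P_3)$ and $\mathcal N=[\![\mathcal E_M;\widehat\Pi_1,\widehat\Pi_2,L_3]\!]$. The matrices $D_p$ are controlled by (11) and (13). For $p=1,2$, (9) gives $\|N^{(p)}\|\le2\zeta\lambda_p/\mu$.

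For the third mode, note that $\mathcal N$ is obtained by applying $L_3$ to an orthogonal projection of $\mathcal E_M$ with ranks at most $R$. Also $R_3\le K_M$, because $\hat a_3>0$. By (10),

$$\|N^{(3)}\|\le\|\mathcal N\|_F\le C\sigma\sqrt{td}/\mu\le2z/(\mu\sqrt{R_3})\le2\zeta\lambda_3/\mu .$$

*Case $\hat a_3<\hat a_1\hat a_2$.* Here $Q_1,Q_2$ have $R_1,R_2$ columns, $\|L_1\|\|L_2\|\le2/\mu$, and $\mathcal Y_0=[\![\mathcal Z;L_1Q_1,L_2Q_2,\widehat\Pi_3]\!]$. Put $S=\widehat BY^{(3)}$ and $\Gamma=SS^\dagger$. By (12), $S$ has rank $R_3$ and $\|S^\dagger\|\le2/(\mu\lambda_3)$. We decompose

$$Z^{(3)}\widehat\Pi_3=S(\mathrm{Id}+S^\dagger\Xi)\widehat\Pi_3+\Gamma^\perp\Xi\widehat\Pi_3 .$$

Let $\mathcal W$ be the $R_1\times R_2\times K$ tensor with $W^{(3)}=\Gamma^\perp\Xi\widehat\Pi_3$. We take

$$D_1=L_1P_1,\quad D_2=L_2P_2,\quad D_3^{\mathsf T}=(\mathrm{Id}+S^\dagger\Xi)\widehat\Pi_3,\quad\mathcal N=\mathcal W\bullet_1L_1Q_1\bullet_2L_2Q_2 .$$

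Then (13) controls $D_1$ and $D_2$, and $\|(D_3-\mathrm{Id})U_3\|\le\theta+2\zeta/\mu$. Since $\|N^{(p)}\|\le2\|W^{(p)}\|/\mu$, it remains to prove

$$\|W^{(p)}\|\le z/\sqrt{R_p}\qquad(p=1,2,3). \tag{14}$$

For $p=3$ this follows from (9). We treat $p=1$, the case $p=2$ being symmetric. The difficulty is that $\widehat\Pi_3$ depends on $\Xi$. We condition only on an MSI for which $\hat a_1\hat a_2>0$ and (12) holds. Then $\mathcal W$ is defined whichever branch is selected, and $\Xi$ is still Gaussian. Put $n=R_1R_2$.

Suppose first that $R_3>n/2$. Dropping $\widehat\Pi_3$ from the definition of $\mathcal W$ can only increase $\|W^{(1)}\|$. Lemma 3.3(a) then gives $\|W^{(1)}\|\le C\sigma\sqrt{t(R_1+R_2K)}$. As $R_1\le d/R_1$ and $R_2K\le2KR_3/R_1\le8d/R_1$, (14) follows.

Suppose now that $R_3\le n/2$. Let $O$ be independent of $\Xi$, equal to the identity on $\operatorname{span}S$, and Haar distributed on its orthogonal complement. That complement has dimension at least $n/2$. Replacing $\Xi$ by $O\Xi$ preserves its law and the Gram matrix of $S+\Xi$, hence also $\widehat\Pi_3$. Thus $W^{(3)}$ and $OW^{(3)}$ have the same law.

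We may therefore bound the tensor with unfolding $OW^{(3)}$, conditionally on $\Xi$. Its mode-1 norm equals that of the $R_1\times R_2\times R_3$ tensor with unfolding $OW^{(3)}\widehat U_3$. By Lemma 3.3(b), the inner product of the latter with any fixed unit tensor is $\sqrt{6/n}\,\|\Xi\|$-subgaussian. Using Lemma 3.3(a), $R_1\le R_2R_3$ and (9), its mode-1 norm is at most

$$C\|\Xi\|\sqrt{\frac{tR_2R_3}{R_1R_2}}\le C\sigma t\sqrt{\frac d{R_1}} .$$

This proves (14).

In both cases, $\mathcal Y_0$ has ranks $R$ and factor spaces $\operatorname{span}\widehat U_p$. The projector $\widehat{\mathsf P}$ onto $\widehat{\mathbb T}=\mathbb T(\mathcal Y_0)$ satisfies

$$\rho:=\|\widehat{\mathsf P}-\mathsf P\|\le C\zeta/\mu^2. \tag{15}$$

*Step 4: the final fit.* The smallest singular value of $\mathsf A$ on $\widehat{\mathbb T}$ is at least $\mu(1-\rho)-\sqrt2\rho\ge\mu/2$. With $\widehat{\mathsf F}=\mathsf A\widehat{\mathsf P}$, we therefore have

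$$\widehat{\mathcal Y}-\mathcal Y=\widehat{\mathsf F}^\dagger e+(\widehat{\mathsf F}^\dagger\mathsf A-\mathrm{Id})\widehat{\mathsf P}^\perp\mathcal Y. \tag{16}$$

Put $\mathcal V_p=\mathcal Y\bullet_p\widehat\Pi_p^\perp\in\mathbb T$. Then

$$\mathcal Y=[\![\mathcal Y;\widehat\Pi_1,\widehat\Pi_2,\widehat\Pi_3]\!]+\mathcal V_1+\mathcal V_2\bullet_1\widehat\Pi_1+\mathcal V_3\bullet_1\widehat\Pi_1\bullet_2\widehat\Pi_2 .$$

The first term lies in $\widehat{\mathbb T}$. Each other term is within $2\theta\|\mathcal V_p\|_F$ of the corresponding $\mathcal V_p$. Hence $\|\widehat{\mathsf P}^\perp\mathcal Y\|_F\le(\rho+2\theta)\sum_p\|\mathcal V_p\|_F$. By (11) and (15), the second term of (16) has norm at most $C\zeta z/\mu^4$.

For the first term, put $\mathcal X=\mathsf F^\dagger e$, $\widehat{\mathcal X}=\widehat{\mathsf F}^\dagger e$ and $\mathsf M=\mathsf A^*\mathsf A$. The normal equations are $\mathsf P(\mathsf A^*e-\mathsf M\mathcal X)=0$ and $\widehat{\mathsf P}(\mathsf A^*e-\mathsf M\widehat{\mathcal X})=0$. They give

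$$\widehat{\mathsf P}\mathsf M(\widehat{\mathcal X}-\widehat{\mathsf P}\mathcal X)=(\widehat{\mathsf P}-\mathsf P)(\mathsf A^*e-\mathsf M\mathcal X)+\widehat{\mathsf P}\mathsf M\widehat{\mathsf P}^\perp\mathcal X .$$

The range of $\widehat{\mathsf P}-\mathsf P$ consists of tensors of ranks at most $4R$. By (10) and duality, $\|(\widehat{\mathsf P}-\mathsf P)\mathsf A^*e\|_F\le\rho z$. It follows that

$$\|\widehat{\mathcal X}-\mathcal X\|_F\le\rho\|\mathcal X\|_F+4\mu^{-2}\rho\,(z+4\|\mathcal X\|_F).$$

Altogether, the left-hand side of (7) is at most $C\zeta\mu^{-4}(z+\|\mathcal X\|_F)$. This vanishes if $\sigma=0$.

If $\sigma>0$, then $\|\mathcal X\|_F^2/\mathrm{CRB}$ is a convex combination of $\chi_1^2$ variables. Jensen's inequality gives $\mathbb E\exp(\|\mathcal X\|_F^2/(4\,\mathrm{CRB}))\le\sqrt2$, so we may assume $\|\mathcal X\|_F^2\le4t\,\mathrm{CRB}$. By (4), $z\le CK_Mt\sqrt{\mathrm{CRB}}$. Since $\zeta\mu^{-4}=C_0K_Mt\eta$, we obtain (7).

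Finally, projection onto the ball does not increase the distance to $\mathcal Y$, and the projected error never exceeds $2b$. Thus (8) follows from (7), (4) and Minkowski's inequality. □

## 4. STATISTICAL EFFICIENCY

### 4.1. A matching lower bound

The Cramér–Rao inequality constrains only unbiased estimators. To cover all estimators, we use the van Trees inequality [17] on a neighbourhood of $\mathcal Y$. Let $\mathbb B_\delta$ be the set of tensors $\mathcal Y'$ of ranks $R$ such that

$$\|\mathcal Y'-\mathcal Y\|_F\le\delta\|\mathcal Y\|_F,\qquad\Lambda'\ge(1-\delta)\Lambda,\qquad\|\mathsf P'-\mathsf P\|\le\delta .$$

The local minimax risk is

$$\mathfrak R_\delta=\inf_{\widetilde{\mathcal Y}}\ \sup_{\mathcal Y'\in\mathbb B_\delta}\mathbb E_{\mathcal Y'}\|\widetilde{\mathcal Y}-\mathcal Y'\|_F^2,$$

where the infimum is over all estimators.

**Theorem 4.1.** *If $\mathcal Y$ is recoverable, $\sigma>0$ and $0<\delta\le c\mu$, then*

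$$\mathfrak R_\delta\ge\frac{1-C\delta/\mu}{1+C\sigma^2d/(\delta\mu\Lambda)^2}\ \mathrm{CRB}. \tag{17}$$

*Proof.* For $\mathcal X\in\mathbb T$, define $M_p^{\mathsf T}=(Y^{(p)})^\dagger X_p^{(p)}$, so that $\mathcal X_p=\mathcal Y\bullet_pM_p$. Set

$$\phi(\mathcal X)=[\![\mathcal Y+\mathcal X_0;\mathrm{Id}+M_1,\mathrm{Id}+M_2,\mathrm{Id}+M_3]\!],\qquad|\mathcal X|=\max_p\frac{\max(\|X_0^{(p)}\|,\|X_p^{(p)}\|)}{\lambda_p}.$$

We have $\|M_p\|\le|\mathcal X|$, $\|M_p\|_F\le\|\mathcal X_p\|_F/\lambda_p$ and $\|\mathcal X_0\|_F\le|\mathcal X|\,\|\mathcal Y\|_F$.

Let $r=c_0\delta$ with $c_0$ small, and suppose $|\mathcal X|\le r$. Lemma 3.5 shows that $\phi(\mathcal X)\in\mathbb B_\delta$. For a direction $\mathcal X'\in\mathbb T$ with matrices $M_p'$, we have $\|\mathcal X_0\bullet_pM_p'\|_F\le r\|\mathcal X_p'\|_F$. The product rule then gives

$$\|\mathrm D\phi(\mathcal X)[\mathcal X']-\mathcal X'\|_F\le C\delta\|\mathcal X'\|_F. \tag{18}$$

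We now construct a prior. Let $g$ be the density of $\mathcal N(0,\tau^2\mathrm{Id})$ on $\mathbb T$, where $\tau=c_1r\Lambda/\sqrt d$. In suitable orthonormal bases, $X_0^{(p)}$ and $X_p^{(p)}$ are Gaussian matrices whose dimensions are at most $4d/R_p$. For small $c_1$, Lemma 3.3(a) shows that $|\mathcal X|\le r/2$ with probability at least $1/2$.

Put $\psi=\min\{1,(2-2|\mathcal X|/r)_+\}$. Since $|\mathcal X|\le\sqrt d\,\|\mathcal X\|_F/\Lambda$, this function is $1/\tau$-Lipschitz when $c_1\le1/2$. The density $w=\psi^2g/\int\psi^2g$ is supported in $\{|\mathcal X|\le r\}$. In any unit direction $u$, its information satisfies

$$\int\frac{(\partial_uw)^2}{w}\le2\int\Big(2\partial_u\psi-\psi\frac{\langle\mathcal X,u\rangle}{\tau^2}\Big)^2g\le\frac{20}{\tau^2}.$$

Draw $\mathcal X$ from $w$, observe $y=\mathsf A\phi(\mathcal X)+e$, and let $\pi$ be the joint density. Let $u_1,\dots,u_d$ be an orthonormal basis of $\mathbb T$ with $\|\mathsf Au_j\|=f_j$. For an estimator of finite Bayes risk, integration by parts and (18) give

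$$\mathbb E\big[\langle\widetilde{\mathcal Y}-\phi,u_j\rangle\,\partial_{u_j}\log\pi\big]=\mathbb E\langle\partial_{u_j}\phi,u_j\rangle\ge1-C\delta .$$

The scores of the likelihood and of the prior are uncorrelated, so

$$\mathbb E(\partial_{u_j}\log\pi)^2\le(f_j+C\delta)^2/\sigma^2+20/\tau^2 .$$

By the Cauchy–Schwarz inequality and $f_j\ge\mu$,

$$\mathbb E\langle\widetilde{\mathcal Y}-\phi,u_j\rangle^2\ge\frac{\sigma^2}{f_j^2}\cdot\frac{(1-C\delta)^2}{(1+C\delta/\mu)^2+20\sigma^2/(\tau\mu)^2}.$$

Summing over $j$ bounds the Bayes risk from below and proves (17). □

**Corollary 4.2.** *Consider a sequence of problems (1) with $\sigma>0$, in which $K_M$, $1/\mu$ and $\|\mathcal Y\|_F/\Lambda$ are bounded. The sizes and ranks are otherwise arbitrary. Put $\nu=\|\mathcal Y\|_F^2/(\sigma^2d)$.*

*(a) If $\nu\to\infty$, then $\|\widehat{\mathcal Y}-\mathcal Y-\mathsf F^\dagger e\|_F^2/\mathrm{CRB}\to0$ in probability. If also $\delta\to0$ and $\delta^2\nu\to\infty$, then*

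$$\mathfrak R_\delta=(1+o(1))\,\mathrm{CRB},$$

*and $\widehat{\mathcal Y}_b$ with $b=2\|\mathcal Y\|_F$ attains this risk asymptotically.*

*(b) If $\nu$ is bounded, then $\liminf\mathfrak R_\delta/\|\mathcal Y\|_F^2>0$ for every fixed $\delta>0$.*

*Proof.* (a) On $\mathbb B_\delta$, Weyl's inequality shows that the ordered singular values $f_j$ change by at most $\sqrt2\delta$. Uniformly on this set, the Cramér–Rao bound is therefore $(1+o(1))\mathrm{CRB}$, and $\eta=O(\nu^{-1/2})$. Take $t=2\log\nu$ in Theorem 3.6. Then $t^2\eta\to0$ and $b^2e^{-t}=O(\mathrm{CRB}/\nu)$. This gives the first assertion and the upper bound. The lower bound is (17).

(b) As $\mathfrak R_\delta$ increases with $\delta$, we may take $\delta$ small. By (17) and (4), $\mathfrak R_\delta$ is at least a fixed multiple of $\sigma^2d/(1+1/\nu)=\|\mathcal Y\|_F^2/(1+\nu)$. □

### 4.2. Inefficiency of the earlier algorithms

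We consider two readings of the question raised in [1]: vanishing noise and growing images.

**Proposition 4.3.** *Let $\mathcal Y^{\rm S}$ be the output of SCOTT or of Algorithm 1 of [1], with any fixed positive weight.*

*(a) Assume (A), that every $P_pU_p$ has full column rank, and that $R\ne(I_H,J_H,K_M)$. Then*

$$\liminf_{\sigma\to0}\ \mathbb E\|\mathcal Y^{\rm S}-\mathcal Y\|_F^2/\mathrm{CRB}>1 .$$

*(b) There is a sequence of rank-one problems covered by Corollary 4.2(a) for which $\|\mathcal Y^{\rm S}-\mathcal Y\|_F^2\ge(1/2-o_{\mathbb P}(1))\|\mathcal Y\|_F^2$, while the relative error of Algorithm T tends to zero in probability.*

*Proof.* (a) At the noiseless data, both images have ranks $R$. The correction used in mode $p$ by [1] is then a change of basis of $\operatorname{span}(P_pU_p)$, so it is invertible. The two algorithms therefore agree near these data, and it suffices to study SCOTT.

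By (A) and (B), SCOTT is a smooth function of $y$ near $\mathsf A\mathcal Y$. Let $\mathsf L$ be its derivative there. It recovers all nearby tensors of ranks $R$, so $\mathsf{LA}=\mathrm{Id}$ on $\mathbb T$. Hence $\mathsf L-\mathsf F^\dagger$ vanishes on $\mathsf A\mathbb T$, while $\mathsf F^\dagger$ vanishes on the orthogonal complement. Fatou's lemma gives

$$\liminf_{\sigma\to0}\sigma^{-2}\,\mathbb E\|\mathcal Y^{\rm S}-\mathcal Y\|_F^2\ge\|\mathsf L\|_F^2=\|\mathsf F^\dagger\|_F^2+\|\mathsf L-\mathsf F^\dagger\|_F^2 .$$

It remains to show that $\mathsf L\ne\mathsf F^\dagger$. Suppose $R_1<I_H$. Choose $h\ne0$ orthogonal to $\operatorname{span}(P_1U_1)$, and $v$ such that $\mathcal Y\bullet_1v^{\mathsf T}\bullet_2P_2\ne0$. Let $e_0$ perturb only the HSI, by $\mathcal Y\bullet_1hv^{\mathsf T}\bullet_2P_2$.

The mode-1 fibers of $\mathsf A^*e_0$ are multiples of $P_1^{\mathsf T}h$, which is orthogonal to $U_1$. Thus $\mathcal X=\mathsf P\mathsf A^*e_0$ lies in $\mathbb T_1$. It is nonzero, because

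$$\langle\mathcal X,\mathcal Y\bullet_1P_1^{\mathsf T}hv^{\mathsf T}\rangle=\|P_1^{\mathsf T}h\|^2\,\|\mathcal Y\bullet_1v^{\mathsf T}\bullet_2P_2\|_F^2>0 .$$

Therefore $\langle\mathcal X,\mathsf F^\dagger e_0\rangle=\langle\mathcal X,(\mathsf F^*\mathsf F)^\dagger\mathcal X\rangle>0$. On the other hand, the MSI is unperturbed, so SCOTT keeps the factor space $\operatorname{span}U_1$, and $\langle\mathcal X,\mathsf Le_0\rangle=0$.

The case $R_2<J_H$ is symmetric. If $R_3<K_M$, perturb only the MSI, by a nonzero $\mathcal Y\bullet_3hv^{\mathsf T}$ with $h$ orthogonal to $\operatorname{span}(P_3U_3)$, and argue in the same way with $\mathbb T_3$.

(b) Take $I=J=K=2n$ and $\sigma=1$. Let $P_1,P_2$ select the first $n$ coordinates, and let $P_3$ select the first coordinate. Let $\mathcal Y$ have the single nonzero entry $\mathcal Y_{111}=n^{2/3}$. Then $\Lambda=\|\mathcal Y\|_F$, $d=6n-2$, and $\mu\ge\sqrt2/6$ by (5). So Corollary 4.2(a) applies, and $\mathrm{CRB}=O(n)=o(\|\mathcal Y\|_F^2)$.

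The failure of SCOTT comes from a known weakness of unfolding methods [14], which we verify directly. Write $Y_H^{(3)}=[m\ \ G]$, where $G$ is a standard Gaussian $n^2\times(2n-1)$ matrix independent of $m$. Put $q=G^{\mathsf T}m$ and $x=q/\|q\|$. Then

$$\|m\|^2=n^2+O_{\mathbb P}(n^{4/3}),\qquad\|q\|=(\sqrt2+o_{\mathbb P}(1))n^{3/2},\qquad\|Gx\|^2\ge n^2-O_{\mathbb P}(n).$$

The last bound holds because, given $m$ and $q$, the part of $Gx$ orthogonal to $m$ is standard Gaussian in dimension $n^2-1$.

Let $\ell$ be the top eigenvalue of the Gram matrix of $Y_H^{(3)}$, with unit eigenvector $(\alpha,w)$. The Rayleigh quotient at $(1,x)/\sqrt2$ gives

$$\ell\ge\tfrac12\|m\|^2+\|q\|+\tfrac12\|Gx\|^2\ge\|m\|^2+(1-o_{\mathbb P}(1))\|q\| .$$

The first row of the eigenvector equation reads $(\ell-\|m\|^2)\alpha=q^{\mathsf T}w$. Hence $(1-o_{\mathbb P}(1))|\alpha|\le\sqrt{1-\alpha^2}$, that is, $\alpha^2\le1/2+o_{\mathbb P}(1)$. For both algorithms, all spectral fibers of the output are multiples of $(\alpha,w)$. The squared error is therefore at least $(1-\alpha^2)\|\mathcal Y\|_F^2$. □

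## 5. CONCLUSION

For the coupled Tucker model with known degradations, known ranks and white Gaussian noise, every SRI that is recoverable from noiseless data can be estimated in polynomial time with an error approaching the Cramér–Rao bound as the noise decreases. When the number of MSI bands and the conditioning are bounded, this happens as soon as the signal energy per parameter dominates the noise variance, which is also necessary for locally uniform consistency. We do not claim that the factors $K_M^2$ and $\mu^{-4}$ in Theorem 3.6 are optimal. Approximately low-rank images and unknown degradations are not covered.

## 6. REFERENCES

[1] C. Prévost, P. Chainais, and R. Boyer, "Improved hyperspectral super-resolution based on coupled Tucker approximation," manuscript; see also hal-03617759.

[2] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, vol. 68, pp. 931–946, 2020; arXiv:1811.11091.

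[3] N. Yokoya, C. Grohnfeldt, and J. Chanussot, "Hyperspectral and multispectral data fusion: A comparative review of the recent literature," *IEEE Geosci. Remote Sens. Mag.*, vol. 5, no. 2, pp. 29–56, 2017.

[4] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, vol. 66, no. 24, pp. 6503–6517, 2018.

[5] R. A. Borsoi, C. Prévost, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, "Coupled tensor decomposition for hyperspectral and multispectral image fusion with inter-image variability," *IEEE J. Sel. Topics Signal Process.*, 2021.

[6] "A generalized tensor formulation for hyperspectral image super-resolution under general spatial blurring," arXiv:2409.18731, 2024.

[7] "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489, 2025.

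[8] C. Prévost et al., "Constrained Cramér–Rao bounds for reconstruction problems formulated as coupled canonical polyadic decompositions," *Signal Process.*, 2022; hal-03651874.

[9] A. Zhang, "Cross: Efficient low-rank tensor completion," *Ann. Statist.*, vol. 47, 2019; arXiv:1611.01129.

[10] Y. Luo and A. R. Zhang, "Low-rank tensor estimation via Riemannian Gauss-Newton: Statistical optimality and second-order convergence," *J. Mach. Learn. Res.*, vol. 24, 2023.

[11] W. Ma and D. Xia, "Statistical inference in tensor completion: Optimal uncertainty quantification and statistical-to-computational gaps," arXiv:2410.11225, 2024.

[12] O. Koch and C. Lubich, "Dynamical tensor approximation," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[13] L. De Lathauwer, B. De Moor, and J. Vandewalle, "On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors," *SIAM J. Matrix Anal. Appl.*, vol. 21, 2000.

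[14] A. Montanari and E. Richard, "A statistical model for tensor PCA," arXiv:1411.1076, 2014.

[15] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[16] J. A. Tropp, "A comparison principle for functions of a uniformly random subspace," *Probab. Theory Related Fields*, vol. 153, 2012.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
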